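\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Polynomial Coding Gain in Distributed Computing with Almost
Linearly Many Subfiles and User Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded MapReduce runs each map task on $r$ out of $K$ servers and, in
return, shrinks the shuffle by a factor of about $r$. Its weakness is
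the number of subfiles into which the job must be split. For fixed
$r$, the known schemes with coding gain $g$ use on the order of $K^g$
subfiles or more.

We prove that the exponent need not depend on the gain. For every
$0<\eps\le1$ and $r\le K^{\eps}$, we give a one-round XOR shuffle with
at most $K^{1+\eps}$ subfiles and communication load $O(r^{-c\eps})$,
where $c>0$ is an absolute constant. For large $r$ in this range, a
variant with load $r^{-c\eps^2}$ and $O(1/\eps)$ rounds also needs
only $K^{1+\eps}$ multicast groups, each with at most $r+1$ members.
The main step treats the multicast groups of one scheme as the servers
of another, starting from a resolvable design whose placement and
packets use different characteristics.

We also prove lower bounds. For fixed $r$ and large $K$, one-shot
shuffles gain nothing with $o(K^2)$ subfiles, and one-round shuffles
that decode each value from boundedly many packets gain nothing with
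$K^{1+o(1)}$ subfiles. When $K$ is a power of two, $\eps\le1/8$, and
the replicas of each subfile have binary addresses within relative
distance $\eps$, as in our first scheme, the gain exponent
$\Theta(\eps)$ is optimal under arbitrary coding. The constants in our
constructions are large, and the results are of asymptotic interest.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a MapReduce job, every server needs data derived from every part of
the input, and this exchange can take most of the running time. Li,
Maddah-Ali, Yu and Avestimehr \cite{LMYA} showed how to trade it for
computation. If each subfile is mapped on $r$ of the $K$ servers, the
optimal communication load is $\frac1r(1-\frac rK)$. Their scheme uses
$\binom Kr$ subfiles and $\binom K{r+1}$ multicast groups.

Konstantinidis and Ramamoorthy \cite{KR} found experimentally that
these two counts can cancel the savings. Using resolvable designs from
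single parity-check codes \cite{TR}, they reached load
$\frac1{r-1}(1-\frac rK)$ with $(K/r)^{r-1}$ subfiles. Hypercube
designs \cite{WCJ} and placement delivery arrays \cite{YWYT} give
similar reductions. However, when $r$ is fixed and the cluster grows,
all of these schemes pay another factor of order $K$ for each
additional unit of gain. In the related problem of coded caching,
linear subpacketization is possible \cite{STD,CKSM,WPCWC}, but the
large gains of those schemes come with replication that grows with
$K$.

This leaves the question behind \cite{KR}: \emph{with bounded
replication, how finely must a job be split, and how many groups must
be set up, to obtain a large coding gain?} Both counts must be at
least linear in $K$. We show that both can be $K^{1+\eps}$ at once,
with a gain that is a power of $r$. Thus a server needs only about
$K^{\eps}$ map tasks, whatever constant gain is desired. The schemes
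mentioned above are one-shot: a receiver extracts a wanted piece from
each packet separately. We prove that no such scheme can reach our
parameters. Our receivers add several packets together.

The construction uses several known ideas. Its starting point is the
set system of Frankl and Wilson \cite{FW}, with the two-characteristic
view used by Alon \cite{Alon} and, in index coding, by Lubetzky and
Stav \cite{LS}. Computing on addresses in one characteristic while
XORing the data in another, and amplifying a finite saving by
recursion, also underlies OpenAI's integer multiplication algorithm
\cite{OpenAI} and the sorting algorithm of \cite{LLL}. Those
recursions reduce the volume of data that is rearranged. Ours is a
different recursion, on multicast groups, and it controls replication.
XORing values along coordinate swaps indexed by a binary linear code
appears in \cite{WPCWC}. We remove a central sender with the
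factor-two argument of Porter and Wootters \cite{PW}.

Section \ref{sec:formulation} gives the model and the main theorems.
Section \ref{sec:scheme} builds the schemes, and Section
\ref{sec:implementation} bounds their groups and XOR complexity. The
lower bounds are in Section \ref{sec:results}, followed by conclusions
in Section \ref{sec:conclusions}.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of \cite{LMYA,KR}. There are $K$ servers, $N$
subfiles and $K$ output functions, and server $k$ reduces function
$k$. (Any multiple of $K$ functions is handled by repeating the
shuffle.) Mapping subfile $n$ produces intermediate values
$\nu_{1,n},\dots,\nu_{K,n}$, which are arbitrary $B$-bit strings.
Server $k$ maps a set $\calM_k$ of subfiles and must recover
$\nu_{k,n}$ for every $n$ without error. We write
$[n]=\{1,\dots,n\}$, and $\log$ has base two.

\begin{definition}
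A placement has \emph{computation load at most $r$}, for a positive
integer $r$, if every subfile is mapped by at least one and at most
$r$ servers, and every server maps at most $rN/K$ subfiles.
\end{definition}

The second condition rules out a server that maps the whole input when
$r<K$. It also forces $N\ge K/r$.

\begin{definition}
A \emph{shuffle} is a fixed schedule of packets. Each packet has a
sender and a set of receivers, which together form its \emph{user
group}. In a one-round shuffle, a packet is a function of the values
mapped by its sender. With several rounds, it may also depend on
packets that the sender received in earlier rounds. The
\emph{communication load} $L$ is the total length of the packets
divided by $KNB$, and $1/L$ is the \emph{gain}.
\end{definition}

In an \emph{XOR shuffle}, encoding and decoding use only XORs of whole
$B$-bit strings. In particular, no intermediate value is split. The
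next example shows why it helps to combine packets at the receiver.

\begin{example}
\label{eg:triples}
Suppose for now that a helper knows all the values. Let $q$ be odd.
For a triple $u\subset[h]$ with indicator vector $1_u$, put
$w_u=(1_u,1)$ and $\ell_u=(1_u,-1)$, so that
$\ell_u\cdot w_{u'}=|u\cap u'|-1$. The subfiles are the vectors
$n\in\bbZ_q^{h+1}$. The servers are the pairs $(u,x)$ with
$x\in\bbZ_q$, and $(u,x)$ maps $n$ if $\ell_u\cdot n=x$.

Fix $z\in\bbZ_q^{h+1}$ and $y\in\bbZ_q$. Let $\nu(u)$ be the value
that server $(u,\ell_u\cdot z)$ needs from subfile $z+yw_u$. The
helper sends the $h$ packets $\bigoplus_{u\ni i}\nu(u)$, $i\in[h]$.
Server $(u,\ell_u\cdot z)$ adds the three packets with $i\in u$. Its
own value appears three times and survives. Values with
$|u\cap u'|=2$ cancel, and those with $|u\cap u'|=1$ come from
subfiles that it has mapped. Hence $h$ packets deliver $\binom h3$
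values. For $h=100$, the gain is $1617$ with only $q^{101}$ subfiles.
\end{example}

In the example, the exponent still grows with the gain. Our main
result removes this growth and brings the exponent arbitrarily close
to one. Below, $c>0$ is an absolute constant.

\begin{theorem}
\label{thm:main}
Let $0<\eps\le1$ and $1\le r\le K^{\eps}$. There is a placement with
computation load at most $r$ and a one-round XOR shuffle such that
\[
N\le K^{1+\eps}\qquad\text{and}\qquad L\le12\,r^{-c\eps}.
\]
\end{theorem}

The next theorem also controls the number of groups and the work per
packet.

\begin{theorem}
\label{thm:groups}
For each $0<\eps\le1$ there is $r_0$ such that the following holds
whenever $r_0\le r\le K^{\eps}$. There is a placement with computation
load at most $r$ and an XOR shuffle in $\lceil8/\eps\rceil$ rounds
such that
\begin{enumerate}
\item $N\le K^{1+\eps}$ and $L\le r^{-c\eps^2}$;
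\item each packet is the XOR of at most $r$ values and has at most $r$
receivers;
\item each wanted value is the XOR of at most $r$ packets and locally
mapped values;
\item there are at most $K^{1+\eps}$ distinct user groups.
\end{enumerate}
Properties 1--3 can also be achieved in one round.
\end{theorem}

With a larger constant exponent, the same recursion comes close to the
optimal load of \cite{LMYA}.

\begin{theorem}
\label{thm:poly}
For each $0<\theta<1$ there are $A$ and $r_0$ such that, whenever
$r_0\le r\le K$, some placement with computation load at most $r$ and
$N\le K^A$ has a one-round XOR shuffle with $L\le r^{-1+\theta}$.
\end{theorem}

\section{Schemes with Few Subfiles from Resolvable Designs in Two
Characteristics}
\label{sec:scheme}

\subsection{Primer on broadcast plans}

We keep the helper of Example \ref{eg:triples} until Section
\ref{sec:analysis}. All bold matrices are over $\bbF_2$, and $\nu$ is
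the vector of intermediate values.

\begin{definition}
A \emph{plan} on a user set $U$ and a subfile set $F$ consists of sets
$\calM_k\subseteq F$ for $k\in U$, a packet set $P$, and an identity
\begin{equation}
\bfI=\bfD\bfE+\bfS
\label{eq:plan}
\end{equation}
on $\bbF_2^{U\times F}$. The rows of $\bfE$ are indexed by $P$, and
the entry of $\bfS$ in row $(k,n)$ and column $(k',n')$ is zero unless
$n'\in\calM_k$.
\end{definition}

The helper sends $\bfE\nu$. User $k$ computes its rows of $\bfS\nu$
locally and decodes by \eqref{eq:plan}. It \emph{reads} packet $p$ if
column $p$ of $\bfD$ is nonzero in some row $(k,n)$. A plan has four
parameters.
\begin{itemize}
\item The \emph{load} is $|P|/(|U||F|)$.
\item The \emph{replication} is the largest number of users that map
one subfile.
\item The \emph{reach} is the largest number of users that read one
packet.
\item The \emph{width} is the maximum of $1$, the replication, the
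reach, and the row weights of $\bfD$, $\bfE$ and $\bfS$.
\end{itemize}

In the \emph{full} plan, all users map everything and $\bfS=\bfI$. It
has no packets and has width $|U|$. In the \emph{empty} plan, nothing
is mapped and $\bfD=\bfE=\bfI$. Its load, reach and width are $1$.

We use two ways of resizing a plan.
\begin{itemize}
\item \emph{Repetition.} To pass from $N'$ to $N\ge N'$ subfiles, run
the plan on $\lceil N/N'\rceil$ disjoint copies of $F$ and delete the
surplus subfiles. The load at most doubles, and it is unchanged if
$N'$ divides $N$.
\item \emph{Cloning.} To pass from $K'$ to $K\ge K'$ users, do the
same with copies of $U$. The load at most doubles, and the replication
grows by a factor of at most $\lceil K/K'\rceil$.
\end{itemize}
Deleted values are treated as zero. Neither operation increases the
reach or the row weights, and repetition does not increase the
replication.

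The following lemma generalizes Example \ref{eg:triples}. It is proved
in the Appendix.

\begin{lemma}[Seed]
\label{lem:seed}
For each $0<\theta<1$ there are positive integers
$b,\rho,\omega,\Delta$ with
\begin{equation}
2e(\omega+1)\rho\le b^{\theta}
\label{eq:seed}
\end{equation}
and the following property. Let $q\equiv1\pmod\Delta$ be positive and
put $Q=bq$. There is a plan with $Q$ users, $Q^\omega$ subfiles, load
$\rho/b$ and width at most $b$. Its packet set is $\Phi\times Y$ with
$|\Phi|=Q^\omega$. For each $\phi\in\Phi$, a set $G_\phi$ of $b$ users
contains all readers of the packets in $\{\phi\}\times Y$.
\end{lemma}

\subsection{From plans to protocol specification}

Identity \eqref{eq:plan} splits the demands into a locally computable
part and a transmitted part. Both parts can be handed to further
plans. For the transmitted part, the new users are the groups
$G_\phi$.

\begin{lemma}[Substitution]
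\label{lem:sub}
Let $\Pi_0$ be a plan on $(U_0,F_0)$ with packet set $\Phi\times Y$.
Suppose that the readers of $\{\phi\}\times Y$ lie in a set $G_\phi$
of size at most $s_0$, for each $\phi$. Let $\Pi_1$ be a plan on
$(U,F)$ and $\Pi_2$ a plan on $(\Phi\times U,F)$. Let
$L_i,r_i,s_i,W_i$ bound the load, replication, reach and width of
$\Pi_i$, with $s_0\le W_0$. Then there is a plan on
$(U_0\times U,F_0\times F)$ whose parameters satisfy
\begin{align*}
L&\le L_1+L_0L_2, & r&\le r_0r_1+s_0r_2,\\
s&\le\max(s_1,s_0s_2), & W&\le2W_0^2\max(W_1,W_2).
\end{align*}
\end{lemma}

\begin{proof}
View the data as a vector in
$\bbF_2^{U_0\times F_0}\otimes\bbF_2^{U\times F}$. The output of
$\bfE_0\otimes\bfI$ is indexed by $\Phi\times Y\times U\times F$. Let
$\hat\bfD_2,\hat\bfE_2,\hat\bfS_2$ be the matrices of $\Pi_2$ acting
on it, separately for each element of $Y$. Then
\begin{align*}
\bfI={}&\bfS_0\otimes\bfI+(\bfD_0\otimes\bfI)(\bfE_0\otimes\bfI)\\
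={}&(\bfI\otimes\bfD_1)(\bfS_0\otimes\bfE_1)
+(\bfD_0\otimes\bfI)\hat\bfD_2\hat\bfE_2(\bfE_0\otimes\bfI)\\
&+\bfS_0\otimes\bfS_1+(\bfD_0\otimes\bfI)\hat\bfS_2(\bfE_0\otimes\bfI).
\end{align*}
Let $\bfE$ consist of the rows of $\bfS_0\otimes\bfE_1$ and of
$\hat\bfE_2(\bfE_0\otimes\bfI)$. Their loads are at most $L_1$ and
$L_0L_2$. The corresponding blocks of $\bfD$ are $\bfI\otimes\bfD_1$
and $(\bfD_0\otimes\bfI)\hat\bfD_2$, so these packets have at most
$s_1$ and $s_0s_2$ readers. Let $\bfS$ be the last line of the
display. User $(k_0,k)$ maps
\[
\big(\calM^0_{k_0}\times\calM^1_k\big)\ \cup
\bigcup_{\phi:\,k_0\in G_\phi}\big(F_0\times\calM^2_{(\phi,k)}\big),
\]
where superscripts indicate the plan.

The first set covers $\bfS_0\otimes\bfS_1$. For the other term of
$\bfS$, a row of $\bfD_0\otimes\bfI$ belonging to $(k_0,k)$ involves
only users $(\phi,k)$ of $\Pi_2$ with $k_0\in G_\phi$. Their rows of
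$\hat\bfS_2$ involve only $F$-coordinates in $\calM^2_{(\phi,k)}$, and
$\bfE_0\otimes\bfI$ preserves the $F$-coordinate. So $\bfS$ has the
required support.

A subfile lies in the first set for at most $r_0r_1$ users and in the
union for at most $s_0r_2$ users. The bound on the width follows
because maximum row weight is subadditive, and submultiplicative under
ordinary and Kronecker products.
\end{proof}

Think of a user's name as a string of base-$Q$ digits. One
substitution of the seed removes a digit from the local part of the
problem. It also creates a problem with $\omega-1$ extra digits, but
with only a fraction $\rho/b$ of the data. By \eqref{eq:seed}, this
fraction is small enough for the recursion to pay for itself.

\begin{proposition}
\label{prop:bounded}
For each $0<\theta<1$ there are integers $b,A,C_1$, with $b\ge2$, such
that for all positive integers $K$ and $f$ there is a plan with $K$
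users and at most $K^A$ subfiles that has load at most
$b^{-(1-\theta)f}$, reach at most $b^f$ and width at most $b^{C_1f}$.
\end{proposition}

\begin{proof}
Take a seed from Lemma \ref{lem:seed} and put $\eta=\rho/b$. For
integers $a,f\ge0$, let $T=a+\omega f$. By induction on $T$, we build
a plan $\Pi(a,f)$ with $Q^a$ users and $Q^{\omega T}$ subfiles such
that
\[
L\le\binom Tf\eta^f,\qquad s\le b^f,\qquad W\le(2b^2)^T.
\]
If $a=0$, use the full plan. If $a>0$ and $f=0$, use the empty plan.
Otherwise apply Lemma \ref{lem:sub} to the seed and
\[
\Pi_1=\Pi(a-1,f),\qquad \Pi_2=\Pi(a-1+\omega,f-1).
\]
Both have parameter $T-1$, so they have the same number of subfiles.
The resulting load is at most
\[
\binom{T-1}f\eta^f+\eta\binom{T-1}{f-1}\eta^{f-1}=\binom Tf\eta^f,
\]
and the other two bounds follow directly from the lemma.

Now take $a=f$, so that $T=(\omega+1)f$. This plan has $K'=Q^f$ users
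and $(K')^A$ subfiles, where $A=\omega(\omega+1)$. By
\eqref{eq:seed}, its load is at most
\[
\big(e(\omega+1)\eta\big)^f\le\tfrac12\,b^{-(1-\theta)f}.
\]
If $K<b^f$, the full plan on one subfile proves the claim. Otherwise
choose the largest $q\equiv1\pmod\Delta$ with $(bq)^f\le K$. Then
$K/K'\le(1+\Delta)^f$, and cloning completes the proof.
\end{proof}

For $\theta=1/2$, \eqref{eq:seed} gives $\sqrt b\ge2$. Hence there are
absolute integer constants $A_0,C_2$ such that, for all $K,f\ge1$,
some plan with $K$ users has
\begin{equation}
N\le K^{A_0},\qquad L\le2^{-f},\qquad W\le2^{C_2f}.
\label{eq:base}
\end{equation}

The exponent no longer depends on the gain. To lower it to $1+\eps$,
we arrange that \eqref{eq:base} is needed for only a small fraction of
the bits of a user's name.

\begin{definition}
A \emph{family of order $\lambda$ over $F$} consists of a plan on
$(\bbF_2^\mu,\bbF_2^\mu\times F)$ for each integer
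$0\le\mu\le\lambda$. Its load and width are the maxima over these
plans. It has \emph{radius} $R$ if user $x$ maps subfile $(y,z)$ only
when the Hamming distance $d_H(x,y)$ is at most $R$.
\end{definition}

\begin{lemma}[Halving]
\label{lem:half}
Let $\lambda\ge0$, let $j\ge1$ be an integer, and put
$\lambda'=\lambda/2+\sqrt{j\lambda}$. Suppose that there is a family
of order $\lambda'$ over $F$ with load $L'$, width $W'$ and radius
$R$. Then there is a family of order $\lambda$ over $\bbF_2^j\times F$
with load at most $2^{-j}+2^jL'$, width at most $2^jW'$ and radius
$R$.
\end{lemma}

\begin{proof}
Fix $\mu\le\lambda$. There is a $j\times\mu$ matrix $\bfG$ such that,
for each nonzero $m\in\bbF_2^j$, the set $Z_m$ of zero positions of
$m\bfG$ has size at most $\lambda'$. This is trivial for $\mu=0$.
Otherwise, by Hoeffding's inequality and a union bound, a uniformly
random matrix fails with probability at most $2^je^{-2j}<1$.

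Index the values by $(x;y,a,z)$, where $x$ is the user and
$(y,a,z)\in\bbF_2^\mu\times\bbF_2^j\times F$ is the subfile. Let
$\sigma_m$ exchange $x_i$ with $y_i$ for every $i\notin Z_m$ and add
$m$ to $a$. This defines an action of $\bbF_2^j$. Because of the
coordinate $a$, every orbit has $2^j$ elements. Send the XOR of each
orbit. These packets have load $2^{-j}$ and give a factorization
$\sum_m\sigma_m=\bfD_0\bfE_0$, where we also write $\sigma_m$ for its
permutation matrix.

For $m\ne0$, let $\bfD_m,\bfE_m,\bfS_m$ be the matrices of the given
plan of length $|Z_m|$. Let them act on the coordinates
$(x|_{Z_m};y|_{Z_m},z)$, with all other coordinates fixed. Then
\[
\bfI=\bfD_0\bfE_0+\sum_{m\ne0}\bfD_m(\bfE_m\sigma_m)
+\sum_{m\ne0}\bfS_m\sigma_m .
\]
Send also $\bfE_m\sigma_m\nu$ for each $m\ne0$, at load at most $L'$
each. Let $\bfS$ be the last sum. User $x$ maps $(y,a,z)$ if, for some
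$m\ne0$, the strings $x$ and $y$ agree outside $Z_m$, and $x|_{Z_m}$
maps $(y|_{Z_m},z)$ in the given plan.

Consider a row of $\bfS_m$ belonging to $x$. It involves only indices
$(x';y',a,z')$ such that $x'=x$ outside $Z_m$ and $x|_{Z_m}$ maps
$(y'|_{Z_m},z')$. After $\sigma_m$, the $y$-coordinate of such an
index equals $x$ outside $Z_m$ and equals $y'$ on $Z_m$. So $x$ maps
its subfile, as required.

The radius is still $R$. For each $m\ne0$, at most $W'$ users map a
given subfile. An orbit packet has $2^j$ terms and at most $2^j$
readers, and each row of $\bfD_0$ has weight one. The width is
therefore at most $2^jW'$.
\end{proof}

Call a placement on $K=2^\lambda$ servers \emph{$\eps$-local} if the
servers can be named by $\bbF_2^\lambda$ so that any two servers
mapping a common subfile are at distance at most $\eps\lambda$.

\begin{proposition}
\label{prop:linear}
There is an absolute constant $C_3$ with the following property. Let
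$0<\eps\le1$, let $f\ge1$ be an integer, put $W=2^{C_3f/\eps}$, and
let $K\ge W^{1/\eps}$. There is a plan with $K$ users, with $N$
subfiles where $K\le N\le K^{1+\eps}$, with load at most
$3\cdot2^{-f}$, and with width at most $W$. Every subfile is mapped,
and every user maps at most $WN/K$ subfiles. If $K$ is a power of two,
the placement is $\eps$-local.
\end{proposition}

\begin{proof}
Let $\lambda=\lfloor\log K\rfloor$, and let $t$ be the least integer
with $2^t\ge(3A_0+6)/\eps$. Then $2^t=O(1/\eps)$, so
$\lambda\ge12f4^t$ if $C_3$ is large enough. For $0\le i\le t$, put
\[
f_i=2^i(f+2)-2,\qquad j_i=f_i+1\le3f2^i .
\]
Define $\lambda_0=\lambda$ and
$\lambda_{i+1}=\lambda_i/2+\sqrt{j_i\lambda_i}$. Since
$\lambda_i\ge2^{-i}\lambda$, we have
$2\sqrt{j_i/\lambda_i}\le2^{i-t}$. Hence
\[
\lambda_t\le2^{-t}\lambda\prod_{i<t}(1+2^{i-t})\le3\cdot2^{-t}\lambda .
\]

Let $|F|=2^{A_0\lfloor\lambda_t\rfloor}$. Apply \eqref{eq:base} with
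parameter $j_t$ to $2^\mu$ users for each $\mu\le\lambda_t$, and use
repetition. This gives a family of order $\lambda_t$ over $F$ with
load at most $2^{-f_t}$ and width at most $2^{C_2j_t}$. It trivially
has radius $\lambda_t$.

Apply Lemma \ref{lem:half} with $j=j_i$ for $i=t-1,\dots,0$. As
$f_{i+1}=2f_i+2$, the family of order $\lambda_i$ has load at most
\[
2^{-j_i}+2^{j_i-f_{i+1}}=2^{-f_i}.
\]
Also $\sum_{i<t}j_i\le3f2^t\le2^{-t}\lambda$. We obtain a plan with
$2^\lambda$ users, load at most $2^{-f}$ and width $2^{O(f/\eps)}$.
Its radius is $\lambda_t\le\eps\lambda/2$, and
\[
K\le2^{\lambda+j_0}\le N\le2^{\lambda(1+(3A_0+1)2^{-t})}\le K^{1+\eps}.
\]

Clone it to $K$ users. The load is at most $2\cdot2^{-f}$, and the
width is some $W'=2^{O(f/\eps)}$. Since $\sum_k|\calM_k|\le W'N$, at
most $2^{-f}K$ users map more than $2^fW'N/K$ subfiles. Remove all map
tasks from these users and send their values uncoded. This adds at
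most $2^{-f}$ to the load.

Finally, assign each subfile with first coordinate $y$ also to user
$y$ of the first clone. This adds at most one to the replication and
at most $2N/K$ subfiles to any user. For large $C_3$, all the stated
bounds hold. If $K=2^\lambda$, there is only one clone and the radius
is preserved, so the placement is $\eps$-local.
\end{proof}

\begin{algorithm}[t]
\caption{Protocol for Theorem \ref{thm:main}}
\label{alg:protocol}
\begin{algorithmic}[1]
\State Input: $K$, $\eps$ and $r\le K^\eps$. Set
$f=\lfloor(\eps\log r)/C_3\rfloor$.
\State If $f=0$, give each server one subfile, shuffle without coding,
reduce, and stop.
\State Build the plan of Proposition \ref{prop:linear} and run the map
phase with its placement.
\State Choose a set $\mathcal R$ of rows of $\bfI+\bfS$ that is a
basis of its row space.
\For{$(k,n)\in\mathcal R$}
\State One server that maps $n$ broadcasts $\nu_{k,n}$.
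\State Server $k$ broadcasts $(\bfS\nu)_{k,n}$.
\EndFor
\State Each server obtains its rows of $(\bfI+\bfS)\nu$ from the
broadcasts, adds its rows of $\bfS\nu$, and reduces.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of correctness and communication load analysis}
\label{sec:analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We analyze Algorithm \ref{alg:protocol}, whose Steps 4--9 follow
\cite{PW}. Suppose that $f\ge1$. Then $W\le r$ and $W^{1/\eps}\le K$,
so Proposition \ref{prop:linear} applies and the computation load is
at most $r$. Each sender can compute its packet from the subfiles it
has mapped.

The two packets for $(k,n)$ add up to $((\bfI+\bfS)\nu)_{k,n}$. Since
$\mathcal R$ is a basis, every entry of $(\bfI+\bfS)\nu$ is an XOR of
packets, and Step 9 returns the wanted values. By \eqref{eq:plan},
$\bfI+\bfS=\bfD\bfE$, so $|\mathcal R|\le|P|$. Therefore
\[
L\le6\cdot2^{-f}\le12\,r^{-\eps/C_3}.
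\]
If $f=0$, then $L\le1$ and the same bound holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Put $\beta=\theta/3$, and let $b,A,C_1$ be the constants of
Proposition \ref{prop:bounded} for $\beta$. We claim that for all
$i,f,K\ge1$ there is a plan with $K$ users, at most $K^{(1+A)^i-1}$
subfiles, load at most $b^{-(1-\beta)if}$ and replication at most
$i\,b^{(i-1+C_1)f}$.

The case $i=1$ is the proposition. For $i>1$, let $\Pi_0$ be its plan,
with packet set $P_0$. Then $|P_0|\le K^{1+A}$, and we are done if
$P_0$ is empty. Otherwise apply Lemma \ref{lem:sub} with $\Phi=P_0$,
$|Y|=|U|=1$ and $s_0=b^f$. Let $\Pi_1$ be full, and let $\Pi_2$ be the
plan for $i-1$ with $|P_0|$ users. The loads and the numbers of
subfiles multiply. The replication is at most
$b^{C_1f}+b^f(i-1)b^{(i-2+C_1)f}$, which proves the claim.

Fix $i=\lceil C_1/\beta\rceil$ and take the largest $f$ with
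$i\,b^{(1+\beta)if}\le r-1$. For large $r$, we have $f\ge1$, the
replication is at most $r-1$, and the load is
\[
O_\theta\big(r^{-(1-\beta)/(1+\beta)}\big)\le r^{-1+\theta}.
\]
To remove the helper, use $K$ batches of subfiles. In batch $\tau$,
shift the server names cyclically by $\tau$, and let server $\tau$ map
the whole batch and act as its helper. Each subfile has at most $r$
replicas, and all servers map equally many subfiles. The load is
unchanged, and $N\le K^{(1+A)^i}$.
\end{proof}

\section{Details of Implementation}
\label{sec:implementation}

Algorithm \ref{alg:protocol} broadcasts to all servers, and its
decoders may combine many packets. We now prove Theorem
\ref{thm:groups} by taking a product of smaller plans.

\subsection{Packets and decoding}

Put $J=\lceil8/\eps\rceil$ and $K_0=\lceil K^{1/J}\rceil$, and let
\[
f=\Big\lfloor\frac{\eps\log r}{16C_3J}\Big\rfloor,\qquad
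W=2^{4C_3f/\eps}.
\]
Then $W^J\le r^{1/4}$ and $K_0\ge r^{1/(\eps J)}\ge W^{4/\eps}$. We
take $r$ large enough that $f\ge2$ and $2(J+1)W^J\le r$. Proposition
\ref{prop:linear}, with $\eps/4$ in place of $\eps$, gives a plan on
$(U,F)$ with $|U|=K_0$, $|F|=N_0$ and width at most $W$. Here
$K_0\le N_0\le K_0^{1+\eps/4}$ and $|P|\le K_0N_0$.

Identify the servers with $K$ elements of $U^J$, and set the values
addressed to the other elements to zero. The subfiles are the tuples
$(n_1,\dots,n_J,\tau)\in F^J\times[K_0]$, so $N=K_0N_0^J$. Server
$(k_1,\dots,k_J)$ maps $\prod_i\calM_{k_i}\times[K_0]$. So far, each
subfile has at most $W^J$ replicas and each server maps at most
$W^JN/K$ subfiles. Since $K_0\le2K^{1/J}$ and $K^{\eps/2}\ge\sqrt r$,
for large $r$ we have
\begin{equation}
JK_0N\le J\,2^{2J+2}K^{1+\eps/2}\le K^{1+\eps}.
\label{eq:count}
\end{equation}

Let $\bfD_i,\bfE_i,\bfS_i$ denote the plan acting on the pair
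$(k_i,n_i)$, with all other coordinates fixed. The packets are the
entries of $\bfE_1\nu,\dots,\bfE_J\nu$, and each has at most $W$
terms. As $J\le9/\eps$, their load satisfies
\[
L\le3J2^{-f}K_0^J/K\le3J\,2^{J-f}\le r^{-\eps^2/(300C_3)}
\]
for large $r$. Thus $c=1/(300C_3)$ serves in both Theorems
\ref{thm:main} and \ref{thm:groups}.

Telescoping \eqref{eq:plan} gives, for $1\le j\le J+1$,
\begin{equation}
\bfI=\bfS_1\cdots\bfS_{j-1}
+\sum_{i<j}\bfS_{i+1}\cdots\bfS_{j-1}\bfD_i\bfE_i .
\label{eq:tele}
\end{equation}
A server decodes with $j=J+1$, using at most $(J+1)W^J\le r$ terms per
value. It remains to choose the senders.

\subsection{Relays and user groups}

A \emph{relay of level} $j\in[J]$ is a tuple
$(k_1,\dots,k_{j-1};n_{j+1},\dots,n_J;\tau)$. It maps
\[
\calM_{k_1}\times\dots\times\calM_{k_{j-1}}\times F\times
\{(n_{j+1},\dots,n_J,\tau)\}.
\]
By \eqref{eq:tele}, these subfiles and the packets $\bfE_i\nu$ with
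$i<j$ determine every value whose index agrees with the relay's tuple.
So in round $j$, the relay can send every entry of $\bfE_j\nu$ whose
index agrees with its tuple. This assigns one sender to each packet.

There are $R_j=K_0^jN_0^{J-j}\ge K$ relays of level $j$. Each maps at
most $W^{j-1}N/R_j$ subfiles, and each subfile is mapped by at most
$W^{j-1}$ of them. Distribute them among the servers, at most $2R_j/K$
to each. In total, a subfile now has at most $(J+1)W^J$ replicas, and
a server maps at most $2(J+1)W^JN/K$ subfiles. The relays of level one
cover all subfiles. Hence the computation load is at most $r$.

Regard the final decoders as relays of level $J+1$. Consider an entry
of $\bfE_i\nu$, indexed by $p\in P$, by $(k'_l,n'_l)$ for $l\ne i$,
and by $\tau'$. By \eqref{eq:tele}, a relay of level $j>i$ uses it
only if
\begin{itemize}
\item $k_l=k'_l$ for $l<i$, and $k_i$ reads $p$;
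\item $n'_l\in\calM_{k_l}$ for $i<l<j$;
\item when $j\le J$, also $\tau=\tau'$ and $n_l=n'_l$ for $l>j$.
\end{itemize}
At most $W^{j-i}$ relays of level $j$ meet these conditions. Send the
packet to the servers that host them, for all $j>i$. There are at most
$JW^J\le r$ such servers.

The conditions depend only on $p$ and on the sending relay. So the
number of user groups is at most $\sum_iR_i|P|\le JK_0N$, which is at
most $K^{1+\eps}$ by \eqref{eq:count}. This proves Properties 1--4.

\subsection{One round}

An entry of $\bfE_i\nu$ depends only on a \emph{line} of $N_0$
subfiles, obtained by varying $n_i$ alone. For each $i$, there are
$N/N_0\ge K$ such lines, and they partition the subfiles. In place of
the relays, distribute the lines evenly among the servers. Each server
maps its lines and sends their packets. This adds at most $J$ replicas
per subfile and at most $2JN/K$ subfiles per server. Only the final
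decoders receive packets, so Properties 1--3 still hold. This
completes the proof of Theorem \ref{thm:groups}.

The extra rounds are necessary for Property 4 when $r$ is fixed and
$\eps<1$. In one round, each server must hear from at least $K/r-1$
senders, since each of them maps at most $rN/K$ subfiles. Groups of
size at most $r+1$ then number $\Omega(K^2/r^3)$.

\section{Converse Results and Discussion}
\label{sec:results}

\subsection{Lower bounds}

A one-round shuffle is \emph{one-shot} if it has the following form.
The missing values are cut into pieces, and each piece occurs in
exactly one packet. A packet is the XOR of equally long pieces wanted
by distinct servers. Its sender maps the subfiles of all these pieces,
and each of the servers maps the subfiles of the pieces other than its
own.

\begin{theorem}
\label{thm:lower}
Consider a placement with computation load at most $r$.

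(a) Every one-shot shuffle satisfies, for each integer $g\ge1$,
\[
L\ge\frac1g\bigg(1-\frac rK-
\Big(\frac{r^{(g+1)^2}N}{K^{g+1}}\Big)^{1/g}\bigg).
\]

(b) Suppose that a one-round shuffle recovers each $\nu_{k,n}$ from
the values mapped at $k$ and a fixed set of at most $w$ packets. Then
\[
L\ge1-(r^2N/K)^{w+1}/N .
\]

(c) If $K$ is a power of two and the placement is $\eps$-local with
$0<\eps\le1/8$, then every shuffle, with any number of rounds,
satisfies
\[
L\ge\tfrac1{12}(2r)^{-16\eps}.
\]
Parts (b) and (c) allow nonlinear coding.
\end{theorem}

\begin{proof}
(a) Let $\gamma KNB$ be the total length of the pieces that lie in
packets with more than $g$ pieces. The missing values have total
length at least $(K-r)NB$, so $L\ge(1-r/K-\gamma)/g$. We may assume
that $\gamma>0$.

Choose one of those pieces with probability proportional to its
length. Let $k_0$, $n_0$ and $s$ be its receiver, subfile and sender.
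Let $k_1,\dots,k_g$ be a uniformly random ordered choice of distinct
servers that want other pieces of the packet. Given $s$, the tuple
$(k_0,\dots,k_g)$ is exchangeable.

Each value of $(k_0,n_0)$ has probability at most $1/(\gamma KN)$, so
$H(k_0\mid n_0)\ge\log(\gamma K)$. All entries of
$Z=(s,k_1,\dots,k_g)$ map $n_0$. Therefore
\[
H(k_0\mid Z)\ge H(k_0\mid n_0)-H(Z\mid n_0)
\ge\log\frac{\gamma K}{r^{g+1}} .
\]
The chain rule and exchangeability give
\begin{align*}
g\log\frac{\gamma K}{r^{g+1}}&\le H(k_1,\dots,k_g\mid s)\\
&\le H(n_0\mid s)+g\log r\le\log\frac{r^{g+1}N}K .
\end{align*}
Thus $\gamma^g\le r^{(g+1)^2}N/K^{g+1}$.

(b) Join two subfiles if some server maps both. A closed neighborhood
in this graph has size at most $r^2N/K$. So at most $(r^2N/K)^{w+1}$
subfiles are within distance $w$ of $\calM_k$. Let $n$ be any other
subfile, and consider the packets used for $\nu_{k,n}$.

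Start with $F^*=\{n\}$. Repeatedly add to $F^*$ the set $\calM_s$ of
any sender $s$ of these packets for which $\calM_s$ meets $F^*$. The
final set is within distance $w$ of $n$, so it avoids $\calM_k$. Each
sender's set is contained in $F^*$ or disjoint from it.

Now replace all values from subfiles outside $F^*$ by zero. The
packets of the first kind of sender and the value $\nu_{k,n}$ do not
change. The other packets and the values mapped at $k$ become
constants. Hence the packets alone determine $\nu_{k,n}$. They
determine at least $K(N-(r^2N/K)^{w+1})$ values in this way, which
gives the bound.

(c) We use the acyclic bound of index coding \cite{BBJK}, with a
Gaussian ordering in the spirit of \cite{KMS}. Given an ordering of
the servers, call $(k,n)$ \emph{free} if $k$ precedes every server
that maps $n$. Set all other values to zero. The free values mapped by
a server are then addressed to earlier servers. By running the
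decoders in order, we recover all free values from the packets alone.
So there are at most $LKN$ free pairs.

Order $x\in\bbF_2^\lambda$ by increasing
$\psi(x)=\lambda^{-1/2}\sum_i\xi_i(-1)^{x_i}$, where the $\xi_i$ are
independent standard Gaussians. The variance of $\psi(x)-\psi(y)$ is
$4d_H(x,y)/\lambda$. Fix a subfile $n$ and a server $y$ that maps it.
At least half of all servers $k$ have $d_H(k,y)\ge\lambda/2$. For such
a server, $X=\psi(y)-\psi(k)$ has variance at least $2$.

For every server $y'$ that maps $n$, write
\[
\psi(y')-\psi(y)=\kappa_{y'}X+Y_{y'},
\]
where the Gaussians $Y_{y'}$ are jointly independent of $X$. The left
side has variance at most $4\eps$. Hence
$|\kappa_{y'}|\le\sqrt{2\eps}\le1/2$, and $Y_{y'}$ has variance at
most $4\eps$.

Put $a=\sqrt{8\eps\ln(2r)}$. By a union bound, with probability at
least $1/2$ we have $Y_{y'}>-a$ for all $y'$. If also $X\ge2a$, then
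$(k,n)$ is free. A standard Gaussian exceeds $z\ge0$ with probability
at least $e^{-z^2}/3$, as follows by inserting
$(z+u)^2\le2z^2+2u^2$ in its density. So
\[
\Pr(X\ge2a)\ge e^{-2a^2}/3=(2r)^{-16\eps}/3 .
\]
The expected number of free pairs is therefore at least
$KN(2r)^{-16\eps}/12$.
\end{proof}

\subsection{Discussion}

Let $r$ be fixed and $K\to\infty$. By part (a), a one-shot shuffle
with $N=o(K^{g+1})$ has gain at most $g+o(1)$. For $r\ge3$, the count
$(K/r)^{r-1}$ of \cite{KR} thus has the smallest possible order among
one-shot schemes with its load. With $N=o(K^2)$, one-shot schemes gain
nothing, whereas Theorem \ref{thm:main} gives any prescribed gain once
$r$ is large enough.

Part (b) and the one-round form of Theorem \ref{thm:groups} locate a
threshold for shuffles with bounded replication and boundedly many
packets per decoded value. With $K^{1+o(1)}$ subfiles, the load is at
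least $1-o(1)$. With $K^{1+\eps}$ subfiles, for any fixed $\eps>0$, it
can be made arbitrarily small.

For $K$ a power of two, the placement in Theorem \ref{thm:main} is
$\eps$-local. Hence, for $\eps\le1/8$ and $r\le K^\eps$, the best gain
of an $\eps$-local placement is $r^{\Theta(\eps)}$, up to absolute
constant factors. Part (c) does not cover other placements. We do not
know whether $K^{1+\eps}$ subfiles allow a gain such as $r^{1-\eps}$.
We have not optimized the constants, and we make no claim about
running times on clusters of practical size.

\section{Conclusions}
\label{sec:conclusions}

At fixed replication, the growth of the subfile exponent with the
coding gain is forced by one-shot delivery, and it disappears when
receivers may combine packets. Almost linearly many subfiles support a
gain polynomial in the computation load. With a bounded number of
rounds, almost linearly many user groups of bounded size suffice as
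well. Two problems remain open: finding the best gain exponent over
all placements with $K^{1+\eps}$ subfiles, and finding a seed small
enough to be useful in practice.

\appendix

\subsection*{Proof of Lemma \ref{lem:seed}}

Choose a power of two $d\ge2$ with $2/(d+1)<\theta$. Following
\cite{FW}, let $V$ be the set of $(d^2-1)$-subsets of $[h]$. Put
\[
b=|V|,\qquad\rho=\binom h{d-1},\qquad
\omega=\sum_{i=0}^{d-1}\binom hi .
\]
As $h\to\infty$, we have
$(\omega+1)\rho=O(h^{2(d-1)})=O(b^{2/(d+1)})$. Fix $h$ so large that
\eqref{eq:seed} holds.

Let $p(t)=\prod_{j=1}^{d-1}(t+1-jd)$ and $\Delta=p(d^2-1)>0$. Write
$p(t)=\sum_{i<d}p_i\binom ti$ with integers $p_i$. For $u\in V$,
define $w_u,\ell_u\in\bbZ^\omega$, indexed by the subsets
$T\subset[h]$ of size less than $d$, by
\[
w_u(T)=1_{T\subseteq u},\qquad\ell_u(T)=p_{|T|}\,1_{T\subseteq u}.
\]
Then $\ell_u\cdot w_{u'}=p(|u\cap u'|)$. In particular,
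$\ell_u\cdot w_u=\Delta$, which is invertible modulo $q$.

By Lucas's theorem, $\binom t{d-1}$ is odd exactly when
$t\equiv-1\pmod d$. So $\binom{|u\cap u'|}{d-1}$ is odd for $u'=u$. If
it is odd for some $u'\ne u$, then $|u\cap u'|=jd-1$ with
$1\le j\le d-1$, and hence $\ell_u\cdot w_{u'}=0$.

The users are the pairs $(u,x)\in V\times\bbZ_q$, and the subfiles are
the vectors $n\in\bbZ_q^\omega$. User $(u,x)$ maps $n$ if
$\ell_u\cdot n=x$. This is a resolvable design with one parallel class
for each $u$, so its replication is $b$. For fixed $u$, the map
\[
(z,y)\mapsto(x,n)=(\ell_u\cdot z,\ z+yw_u)
\]
is a bijection from $\bbZ_q^\omega\times\bbZ_q$ to
$\bbZ_q\times\bbZ_q^\omega$. Its inverse is given by
$y=\Delta^{-1}(\ell_u\cdot n-x)$ and $z=n-yw_u$. We may therefore
write the values as $\nu(u,z,y)$.

For every $z$, $y$ and $(d-1)$-subset $T\subset[h]$, send
\[
X(z,y,T)=\bigoplus_{u\supseteq T}\nu(u,z,y).
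\]
The load is $\rho/b$. User $(u,\ell_u\cdot z)$ adds the packets with
$T\subseteq u$. In this sum, $\nu(u',z,y)$ occurs
$\binom{|u\cap u'|}{d-1}$ times. So the wanted value survives. Every
other surviving value satisfies $\ell_u\cdot(z+yw_{u'})=\ell_u\cdot z$
and has been mapped by this user. This gives a plan, and its row
weights are at most $\max(b,\rho)=b$.

The readers of $X(z,y,T)$ lie among the $b$ users
$(u,\ell_u\cdot z)$, $u\in V$. Finally, repeat the plan on $b^\omega$
copies of the subfile set, so that there are $Q^\omega$ subfiles. Let
$\Phi$ consist of the pairs formed by $z$ and a copy index, and let
$Y$ consist of the pairs $(y,T)$. Then $|\Phi|=Q^\omega$, as required.
\hfill$\square$

\end{document}
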